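\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\D}{{\rm D}}
\newcommand{\vs}{\varsigma}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ass}[2]{\par\medskip\noindent\textbf{#1)} {\itshape #2}\par\medskip}

\begin{document}

\title{Two Spare Inputs Generically Suffice for Semiglobal Output Regulation of Sign-Definite Nonlinear Normal Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
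We study semiglobal output regulation for smooth multivariable nonlinear systems in normal form. The high-frequency matrix is assumed sign-definite up to a constant factor, and the regulator measures the error and its derivatives below the relative degree. We assume neither that the plant is minimum phase nor that the regulator equations are solvable, and we show that the inputs in excess of the errors can replace both hypotheses. Under a Lie bracket condition and an observability condition, which involve only the known input vector fields, a continuous finite-dimensional regulator achieves asymptotic regulation for any given drift and any given exosystem evolving in a compact set. If these are mismodelled within a known bound, the asymptotic error is at most a tunable, arbitrarily small multiple of the mismatch. For plants with independent inputs and at least two internal states we find the exact number of inputs needed for generic solvability. With two or more spare inputs, a generic plant admits a locally Lipschitz regulator with exponentially vanishing error. With fewer, an open set of plants has no trajectory with bounded state, bounded input and vanishing error.
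\end{abstract}

\section{Introduction}

Let a nonlinear plant
\begin{equation}\label{general}
\dot x=f_x(w,x)+b_x(w,x)u,\qquad e=h_e(w,x),
\end{equation}
with $m$ inputs and $p$ regulation errors, be driven by an exosystem $\dot w=s(w)$ that evolves in a compact set $W$. \emph{Semiglobal asymptotic regulation} asks, for each compact set of initial states, for a finite-dimensional output feedback that keeps all trajectories bounded and makes $e$ vanish. The limit set of a successful loop consists of bounded solutions of the \emph{regulator equations}
\begin{equation}\label{regeq}
\dot w=s(w),\qquad \dot x^\star=f_x(w,x^\star)+b_x(w,x^\star)u^\star,\qquad 0=h_e(w,x^\star).
\end{equation}
In the classical theory $(x^\star,u^\star)$ is a function of $w$ \cite{IB90}. In the ``non-equilibrium'' theory of \cite{BI03} it need not be. Bin and Marconi \cite{BM} worked in the second setting with plants that may have $m>p$, and bounded the asymptotic error by the mismatch of the internal model. Their result, like most of the literature, leaves three questions open.

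\emph{Minimum phase.} Semiglobal designs usually assume that bounded solutions of \eqref{regeq} exist and that they attract the other motions compatible with $e=0$. This holds for the general existence theorem of \cite{MPI}, for its multivariable relatives \cite{AIMP,WISM,BMpost}, and for designs based on identification or learning \cite{BM,BBM,WGCB}. A detectability hypothesis of the same nature underlies the uniform bounds in the recent inversion theory of \cite{Liu}. Unstable zero dynamics can be treated locally \cite{IB90}. They can also be treated semiglobally if one assumes a steady state and a suitable stabiliser for an auxiliary system \cite{MIS04,DIM09}. We know of no structural condition that dispenses with both the regulator equations and minimum phase, for arbitrary drifts and exosystems, when the internal state is not measured.

\emph{Spare inputs.} A non-square linear system generically has no transmission zeros \cite{DW74}. Its spare inputs can serve to square it down without creating unstable zeros \cite{SS88}, or to optimise its steady state \cite{GSVZ}. The nonlinear designs \cite{BM,BMpost} accept spare inputs but confine $u$ to a fixed $p$-dimensional subspace, so the remaining $m-p$ directions are never used. It is natural to ask what they can achieve.

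\emph{Generic solvability.} The linear regulator problem is generically solvable as soon as $m\ge p$ \cite{Dav76,DW74}. To our knowledge, the corresponding number of inputs for the semiglobal nonlinear problem has not been determined.

We address these questions for the normal form used in \cite{BM}, keeping its measurements and its sign condition on the high-frequency matrix. Theorem~\ref{thm:main} replaces the regulator equations and minimum phase by two conditions on the input vector fields, which are assumed known. It yields asymptotic regulation for any given smooth drift and exosystem, and an error proportional to the mismatch when they are mismodelled within a known bound. Theorem~\ref{thm:generic} concerns plants of this class with independent inputs and at least two internal states. It shows that semiglobal asymptotic regulation is generically solvable \emph{if and only if $m\ge p+2$}.

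The mechanism is as follows. While $p$ inputs hold the error at zero, the spare inputs can still move the internal state. The effort that the first $p$ inputs spend in compensating for this motion depends on the internal state, and it is known to the regulator. The regulator can therefore locate and steer the internal state without disturbing the error.

Several ingredients are borrowed. Reading the holding input as the output of an auxiliary system is due to Isidori \cite{Isi00}. Alternating observation and steering goes back to Coron \cite{Cor94}, see also \cite{ST03}. Overcoming a drift by fast bracket motions is the idea of \cite{SL91,MS03}. The internal model is the nonlinear Luenberger observer of \cite{MPI,AP06}, and the transversality arguments are of the kind used in \cite{Lob72,GK01}. What is new is their use within the zero-error manifold, which makes regulation exact with bounded inputs, and the resulting threshold.

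\section{Main Result}

\subsection{The class of systems}

The plant has state $x=(z,\chi,\zeta)$ and, together with the exosystem, obeys
\begin{equation}\label{plant}
\begin{aligned}
\dot w&=s(w)+\Delta_w, &\qquad \dot z&=f(w,x)+b(w,x)u+\Delta_z,\\
\dot\chi&=F\chi+H\zeta, & \dot\zeta&=q(w,x)+\Omega(w,x)u+\Delta_\zeta .
\end{aligned}
\end{equation}
Here $z\in\R^n$, $n\ge1$, is the internal state, $u\in\R^m$ and $\zeta\in\R^p$. The pair $(F,H)$ describes $p$ chains of integrators. The $i$-th chain has input $\zeta_i$ and output $e_i$, and it may be empty, in which case $e_i=\zeta_i$. The measurement is $y=(\chi,\zeta)$, that is, the errors and their derivatives below the relative degree. All maps are $C^\infty$, and $W$ is a nonempty compact set that is forward invariant for $s$.

The signal $\Delta=(\Delta_w,\Delta_z,\Delta_\zeta)$ is the \emph{mismatch} between the true system and the model $(s,f,q)$ used in the design. The nominal problem has $\Delta=0$. Given a nondecreasing function $\cD:\R_{\ge0}\to\R_{\ge0}$, we call a solution \emph{admissible} if $\Delta$ is measurable and
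\[
w(t)\in W,\qquad |\Delta(t)|\le\cD(|x(t)|)
\]
on its domain. The function $\cD$ need not be small. Solutions are meant in the sense of Carath\'eodory, and when they are not unique our statements concern all of them.

The first assumption is a pointwise form of the sign condition of \cite{BM}.

\ass{A1}{There is $L\in\R^{m\times p}$ such that $E:=\Omega L$ satisfies $E+E^\top>0$ everywhere.}

Let $r:=m-p$ be the number of \emph{spare inputs}. Choose $N\in\R^{m\times r}$ with $(L\ N)$ invertible, and write $u=La+Nv$. We set $P:=(w,x)$ and $\mu:=(w,y)$, so that $P=(\mu,z)$ up to ordering, and we define
\[
R:=-E^{-1}\Omega N,\qquad B:=b\,(N+LR).
\]
The choice $a=Rv$ cancels the effect of $v$ on $\zeta$, and $Bv$ is the effect that remains on $z$. This leads to the driftless \emph{auxiliary system}
\begin{equation}\label{aux}
\mu'=0,\qquad z'=B(P)v,\qquad a=R(P)v,
\end{equation}
with input $v$ and output $a$. We regard the columns $B_1,\dots,B_r$ of $B$ as vector fields with zero $\mu$-component. With $R_1,\dots,R_r$ the columns of $R$, let $\cO$ be the family of all iterated Lie derivatives $L_{B_{i_1}}\cdots L_{B_{i_j}}R_i$, $j\ge0$.

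\ass{A2}{At every $P$, the fields $B_1,\dots,B_r$ and their iterated Lie brackets span $\R^n$.}

\ass{A3}{If every function in $\cO$ takes the same value at $(\mu,z)$ and at $(\bar\mu,\bar z)$, then $z=\bar z$.}

Assumption A3 does not require $w$ to be observable, so $(b,\Omega)$ may be independent of $w$. The following strengthening is used only to improve the regularity of the regulator and the rate of convergence.

\ass{A4}{The functions in $\cO$ separate any two distinct points, and at every $P$ their differentials have trivial common kernel.}

None of these assumptions involves $s$, $f$ or $q$. For the rest of this section we assume A1--A3 and fix $\cD$, a compact set $X$ of initial plant states, and a radius $\delta_0>0$ to which $z$ is to be confined.

\subsection{The regulator structure}

Pick $K$ with $F+HK$ Hurwitz and let $\sigma:=\zeta-K\chi$. The regulator has three units, all started at zero. The \emph{precompensator}
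\begin{equation}\label{precomp}
\dot\tau=k,\qquad \dot\vs=-k\Lambda(\tau)\vs+\Phi(\tau)a,\qquad u=La+kN\Psi(\tau,\vs)
\end{equation}
turns \eqref{plant} into a square system with input $a$, and it uses no measurement. Its data are $1$-periodic in $\tau$. The clock thus lives on the circle $\mathbb T=\R/\mathbb Z$, and it can be realised by a harmonic oscillator. The \emph{internal model} is
\begin{equation}\label{im}
\dot\eta=A\eta+Ga,\qquad a=\gamma(\eta,\tau,\vs)+\sat(\hat a).
\end{equation}
The \emph{stabiliser} is
\begin{equation}\label{stab}
\dot\xi=-\xi+\sat(\hat a)-\hat a,\qquad \ts:=\sigma-\xi,\qquad \hat a:=-\ell\,\kappa(|\ts|)\frac{\ts}{|\ts|},
\end{equation}
with $\hat a:=0$ at $\ts=0$. Here $\sat$ is the radial projection onto a ball. The state $\xi$ absorbs the initial value of $\sigma$, which prevents the gain $\ell$ from causing a peak in $u$.

We choose first $(\Psi,\Phi,\Lambda)$, then $k$, then $(A,G,\gamma,\kappa)$, then the saturation level, and finally $\ell$. No choice depends on a later one.

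\subsection{The design of the precompensator}

Let $\sigma_0:=\max_X|\sigma|$. Choose $\rho\ge1$ such that $|z|\le\rho$ on $X$, and such that $|y|\le\rho$ along every solution of
\begin{equation}\label{chi}
\dot\chi=(F+HK)\chi+H\sigma
\end{equation}
that starts from $X$ and has $|\sigma(t)|\le\sigma_0+1$. Put
\[
\cK_0:=\{P:\ w\in W,\ |y|\le\rho,\ |z|\le\rho\},
\]
and let $\cK_i$ be the set of points at distance at most $i$ from $\cK_0$. Let
\[
\delta:=\min\{\delta_0/5,\,1/3\},\qquad \vep_0:=\delta\big/\big(10\max_{\cK_3}|B|\big).
\]

A \emph{word} is a finite list $\omega=((i_1,t_1),\dots,(i_j,t_j))$ with $i_l\in\{1,\dots,r\}$ and $t_l\in\R$. Its length is $|\omega|:=\sum_l|t_l|$. The word $\lambda\omega$ has all times multiplied by $\lambda$, and $\omega^{-1}$ has the order and the signs reversed. To \emph{execute} $\omega$ is to apply to \eqref{aux}, for $l=1,\dots,j$ in turn, a smooth pulse of constant sign and integral $t_l$ on the input $v_{i_l}$. The point $\Gamma_\omega(P)$ reached from $P$, and the \emph{signature}
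\[
\Sigma_\omega(P):=\int R\,v\ \in\R^p
\]
accumulated on the way, do not depend on the shape of the pulses. For $|\omega|\le10\vep_0$ they are defined and smooth near $\cK_2$, and $z$ moves by at most $\delta$. Since $\partial\Sigma_\omega/\partial t_j=R_{i_j}\circ\Gamma_\omega$, we have
\begin{equation}\label{deriv}
\frac{\partial^j\Sigma_\omega}{\partial t_1\cdots\partial t_j}\Big|_{t=0}=L_{B_{i_1}}\cdots L_{B_{i_{j-1}}}R_{i_j}.
\end{equation}
We also use the classical formula for commutators of flows \cite{MM92}. If $Y$ is plus or minus an iterated bracket of degree $d\ge1$ of the $B_i$, there is a word $\omega_Y$ such that
\begin{equation}\label{comm}
\Gamma_{\lambda\omega_Y}(P)=\big(\mu,\ z+\lambda^dY(P)+O(\lambda^{d+1})\big)\qquad(\lambda\downarrow0),
\end{equation}
uniformly on compact sets.

The next proposition shows that finitely many signatures are enough to select a motion that reduces $|z|$.

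\begin{proposition}\label{prop:steer}
There exist words $\omega_1,\dots,\omega_{n_1}$, each of length at most $\vep_0$, words $\hat\omega_1,\dots,\hat\omega_{n_2}$ of total length at most $\vep_0$, smooth compactly supported functions $\beta_j:\R^{pn_1}\to[-1,1]$, and $c_0>0$ with the following property. Let $\Sigma:=\col(\Sigma_{\omega_1},\dots,\Sigma_{\omega_{n_1}})$. If $P\in\cK_0$ and $|z|\ge\delta$, then executing from $P$ the words $\beta_j(\Sigma(P))\hat\omega_j$, $j=1,\dots,n_2$, leads to a point with $|z^+|\le|z|-3c_0$. Under A4, $\Sigma$ can be taken to be an injective immersion on $\cK_2$.
\end{proposition}

\begin{proof}
We first let the amplitudes depend on $P$. By A2 and compactness, there are signed brackets $Y_1,\dots,Y_{n_2}$, of degrees $d_j$, and $\bar c>0$ such that $\min_jz^\top Y_j(P)\le-2\bar c$ whenever $P\in\cK_0$ and $|z|\ge\delta$. Take a continuous $\vartheta:\R\to[0,1/2]$ equal to $1/2$ on $(-\infty,-2\bar c]$ and to $0$ on $[-\bar c,\infty)$. Set $\vartheta_j(P):=\vartheta(z^\top Y_j(P))$ and $\hat\omega_j:=\lambda\omega_{Y_j}$.

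Execute the words $\vartheta_j(P)\hat\omega_j$. All intermediate points are within $O(\lambda)$ of $P$, so \eqref{comm} gives
\[
z^+=z+\sum_j(\lambda\vartheta_j(P))^{d_j}\big(Y_j(P)+O(\lambda)\big).
\]
Every nonzero term has $z^\top Y_j(P)\le-\bar c$. Hence, uniformly on $\cK_0$,
\[
|z^+|^2-|z|^2\le\big(-2\bar c+O(\lambda)\big)\sum_j(\lambda\vartheta_j(P))^{d_j}.
\]
Fix $\lambda>0$ so small that the first factor is at most $-\bar c$ and $\sum_j|\hat\omega_j|\le\vep_0$. If $|z|\ge\delta$, some $\vartheta_j(P)$ equals $1/2$. Thus $|z^+|\le|z|-4c_0$ for a constant $c_0>0$.

Next we show that the amplitudes are determined by signatures. Suppose that $P,\bar P\in\cK_0$ satisfy $\Sigma_\omega(P)=\Sigma_\omega(\bar P)$ for all $|\omega|\le\vep_0$. For a concatenation $\omega\tilde\omega$ we have $\Sigma_{\tilde\omega}\circ\Gamma_\omega=\Sigma_{\omega\tilde\omega}-\Sigma_\omega$. So, if $|\omega|<\vep_0$, all sufficiently short words have equal signatures at $\Gamma_\omega(P)$ and $\Gamma_\omega(\bar P)$. By \eqref{deriv} and A3, these two points have the same $z$-component. The empty word gives $z=\bar z$, and then \eqref{comm} gives $Y_j(P)=Y_j(\bar P)$. Therefore $\vartheta_j(P)=\vartheta_j(\bar P)$.

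By the Stone--Weierstrass theorem, applied to the quotient of $\cK_0$ by this equivalence, each $\vartheta_j$ is a uniform limit of polynomials in finitely many signatures of words of length at most $\vep_0$. The end point $z^+$ is uniformly continuous in the amplitudes. A close enough approximation therefore has values in $(-1,1)$ and gives a decrease of $3c_0$. Cutting the polynomials off outside a small neighbourhood of $\Sigma(\cK_0)$ produces the $\beta_j$.

Under A4, formula \eqref{deriv} shows that the signatures with $|\omega|\le\vep_0$ separate the points of $\cK_2$ and that their differentials have trivial common kernel. By compactness, finitely many of them form an immersion on $\cK_2$, which separates all sufficiently close pairs. The remaining pairs lie in a compact set off the diagonal, and finitely many more signatures separate them. We append all these words to the list.
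\end{proof}

We now define the precompensator by dividing the period into three phases.
\begin{itemize}
\item \emph{Erasing}, on $(0,1/3)$. Here $\Psi=0$. The smooth function $\Lambda\ge0$ is supported in this phase and has integral $\Lambda_0\ge\log2$.
\item \emph{Probing}, on $(1/3,2/3)$. The input $\Psi$ executes $\omega_1,\omega_1^{-1},\dots,\omega_{n_1},\omega_{n_1}^{-1}$, with pauses between the words. We take $\Phi=\col(\phi_1I_p,\dots,\phi_{n_1}I_p)$. Each $\phi_i$ is smooth and supported in this phase. It equals $1$ while $\omega_i$ is executed and $0$ while any other word in the list is executed.
\item \emph{Steering}, on $(2/3,1)$. The input $\Psi$ consists of the pulses of $\hat\omega_1,\dots,\hat\omega_{n_2}$, those of $\hat\omega_j$ being multiplied by $\beta_j(\vs)$.
\end{itemize}
The map $\Psi$ is smooth and bounded. Connected to \eqref{aux}, with $\tau$ as time, the precompensator gives the \emph{frozen loop}
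\begin{equation}\label{frozen}
\mu'=0,\qquad z'=B(P)\Psi(\tau,\vs),\qquad \vs'=-\Lambda(\tau)\vs+\Phi(\tau)R(P)\Psi(\tau,\vs),
\end{equation}
which we abbreviate as $(P,\vs)'=\cF(\tau,P,\vs)$. It has two properties.

First, its excursions are small. For any $\tau_0$ and any value of $\vs(\tau_0)$,
\begin{equation}\label{small}
P(\tau_0)\in\cK_1,\quad|\tau-\tau_0|\le2\quad\Longrightarrow\quad|z(\tau)-z(\tau_0)|\le\delta .
\end{equation}
Indeed, a complete block $\omega_i\omega_i^{-1}$ has no net effect. What remains between $\tau_0$ and $\tau$ consists of at most two incomplete blocks and at most three pieces of steering phases. Its total length is at most $7\vep_0$.

Second, consider one period starting at $\tau=0$ from $(P,\vs)$, with $P\in\cK_0$. Probing returns the plant to $P$ and leaves $\vs^+={\rm e}^{-\Lambda_0}\vs+\Sigma(P)$, and this value is held during steering. Let $S:=2\max_{\cK_0}|\Sigma|+2$. By Proposition~\ref{prop:steer} and uniform continuity, we can fix $\Lambda_0$ so large that, whenever $|\vs|\le S$,
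\begin{equation}\label{period}
|\vs^+|\le S-1,\qquad\text{and}\qquad |z^+|\le|z|-2c_0\ \text{ if }|z|\ge\delta .
\end{equation}

These properties withstand perturbations that are small only after integration.

\begin{proposition}\label{prop:robust}
There exist $\vep_1,\bar S>0$ with the following property. Let $(P,\vs)'=\cF(\tau,P,\vs)+d(\tau)$ on $[0,\tau^*)$, with $|z(0)|\le\rho$ and $\vs(0)=0$. Suppose that $w\in W$ and $|y|\le\rho$ throughout, and that the integral of $d$ over every subinterval of length at most $1$ has norm at most $\vep_1$. Then $|z|\le\rho+2\delta$ and $|\vs|\le\bar S$ on $[0,\tau^*)$. If $\tau^*=\infty$, then $\limsup|z|\le\delta_0$.
\end{proposition}

\begin{proof}
The solutions of \eqref{frozen} on $[0,1]$ that start in $\cK_0\times\{|\vs|\le S\}$ fill a compact set. Let $c_{\cF}$ be a Lipschitz constant of $\cF$ on its unit neighbourhood, and let $\bar S$ bound $|\vs|$ there. Put $\vep_1:={\rm e}^{-c_{\cF}}\min\{c_0,\delta\}$.

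Suppose that $|z(j)|\le\rho$ and $|\vs(j)|\le S$ at an integer $j$. By Gronwall's inequality in integral form, the perturbed solution stays during $[j,j+1]$ within $\min\{c_0,\delta\}$ of the frozen solution with the same value at $j$. On this interval, \eqref{small} then gives $|z|\le|z(j)|+2\delta$, and $|\vs|\le\bar S$. With \eqref{period} we obtain
\[
|\vs(j+1)|\le S,\qquad|z(j+1)|\le\max\{|z(j)|-c_0,\ 3\delta\}.
\]
Since $3\delta\le\rho$ and $5\delta\le\delta_0$, the claims follow by induction.
\end{proof}

To relate the frozen loop to the plant, let $Z:=(P,\tau,\vs)$ and
\[
\bar q:=q-K(F\chi+H\zeta)+\sigma,\qquad \alpha(Z):=kR\Psi-E^{-1}\bar q .
\]
Along \eqref{plant} and \eqref{precomp} we have
\begin{equation}\label{sigma}
\dot\sigma+\sigma=E\,(a-\alpha(Z))+\Delta_\zeta .
\end{equation}
Solving this for $a$ and substituting gives
\begin{align*}
\dot z&=kB\Psi+f+\Delta_z+bLE^{-1}(\dot\sigma+\sigma-\bar q-\Delta_\zeta),\\
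\dot\vs&=k(-\Lambda\vs+\Phi R\Psi)+\Phi E^{-1}(\dot\sigma+\sigma-\bar q-\Delta_\zeta),
\end{align*}
while $\dot\zeta=K(F\chi+H\zeta)-\sigma+(\dot\sigma+\sigma)$. Together with the equations for $w$ and $\chi$, these identities take the form
\begin{equation}\label{split}
\frac{d}{dt}(P,\vs)=k\cF(\tau,P,\vs)+g(\tau,P,\Delta)+M(\tau,P)(\dot\sigma+\sigma).
\end{equation}
The maps $g$ and $M$ are smooth and independent of $k$, and $g$ is affine in $\Delta$. Let $\Delta_{\max}:=\cD(\max_{\cK_1}|x|)$. We choose $k>0$ such that
\begin{equation}\label{kchoice}
|g(\tau,P,\Delta)|\le k\vep_1/2\qquad\text{for all }\tau\in\mathbb T,\ P\in\cK_1,\ |\Delta|\le\Delta_{\max}.
\end{equation}
Under A4 we also take $k$ large enough for the last claim of Proposition~\ref{prop:im} below.

\subsection{The design of the internal model}

Let $\dot Z=f^\star(Z)$ be the \emph{target system}, obtained by setting $\Delta=0$ and $a=\alpha(Z)$. It is described by $\dot\tau=k$ and by \eqref{split} with $\Delta=0$ and $\dot\sigma+\sigma=0$. The internal model has to reproduce $\alpha$ on the compact set
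\[
\cZ:=\cK_1\times\mathbb T\times\{|\vs|\le\bar S+1\}.
\]
The first part of the next proposition is essentially the construction of \cite{MPI,AP06}, with real eigenvalues as in \cite{BABS}. The second part is close in spirit to \cite{And14}. We give a proof of both.

\begin{proposition}\label{prop:im}
There exist a diagonal matrix $A\le-I$, a matrix $G$, a $C^2$ map $T$, a bounded continuous map $\gamma$, a constant $c_\gamma$, and a continuous, concave, strictly increasing function $\kappa$ with $\kappa(0)=0$ and $\kappa(h)\ge h$, such that
\begin{equation}\label{kkl}
\D T(Z)f^\star(Z)=AT(Z)+G\alpha(Z),\qquad|\gamma(\eta,\tau,\vs)-\alpha(Z)|\le c_\gamma\,\kappa(|\eta-T(Z)|)
\end{equation}
for all $Z=(P,\tau,\vs)\in\cZ$ and all $\eta$. If A4 holds and $k$ is large enough, one can take $\gamma$ Lipschitz and $\kappa(h)=h$.
\end{proposition}

\begin{proof}
Multiply $f^\star$ and $\alpha$ by a smooth compactly supported function equal to $1$ near $\cZ$, and let $Z\mapsto Z_t$ be the resulting flow. Its first two derivatives are $O({\rm e}^{\lambda_0|t|})$ for some $\lambda_0\ge1$. For $\lambda>\lambda_0$ define
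\[
T_\lambda(Z):=\int_{-\infty}^0{\rm e}^{\lambda t}\alpha(Z_t)\,dt .
\]
This map is analytic in $\lambda$, and it is $C^2$ in $(\lambda,Z)$ together with all its $\lambda$-derivatives. It satisfies $\D T_\lambda f^\star=-\lambda T_\lambda+\alpha$. For any finite list of values $\lambda_i>\lambda_0$, the first relation in \eqref{kkl} thus holds with $T=\col(T_{\lambda_i})$, $A=-\diag(\lambda_iI_p)$ and $G=\col(I_p,\dots,I_p)$.

\emph{General case.} Let $n_Z:=\dim Z$ and $n_\lambda:=2n_Z+1$. Suppose that $\alpha(Z)\ne\alpha(\bar Z)$. Since $\lambda T_\lambda\to\alpha$ as $\lambda\to\infty$, some component $\varphi(\lambda,Z,\bar Z)$ of $T_\lambda(Z)-T_\lambda(\bar Z)$ is not identically zero in $\lambda$. If it vanishes at $\lambda_1,\dots,\lambda_{n_\lambda}$, then there are integers $j_i\ge0$ with
\[
\partial_\lambda^{j_i}\varphi(\lambda_i,Z,\bar Z)=0,\qquad\partial_\lambda^{j_i+1}\varphi(\lambda_i,Z,\bar Z)\ne0,\qquad i=1,\dots,n_\lambda .
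\]
For each choice of the component and of the $j_i$, these conditions define a $C^1$ manifold of dimension $2n_Z$ in the variables $(\lambda_1,\dots,\lambda_{n_\lambda},Z,\bar Z)$. Its projection to $\R^{n_\lambda}$ has measure zero. We choose the $\lambda_i$ outside the countable union of these projections. Then $T(Z)=T(\bar Z)$ implies $\alpha(Z)=\alpha(\bar Z)$.

By compactness, $|\alpha(Z)-\alpha(\bar Z)|\le\kappa_0(|T(Z)-T(\bar Z)|)$ on $\cZ\times\cZ$ for a bounded modulus of continuity $\kappa_0$. Let $\kappa$ be the identity plus the least concave majorant of $\kappa_0$. Define the $l$-th component of $\gamma$ as
\[
\min_{Z\in\cZ}\big\{\alpha_l(Z)+\kappa(|\eta-T(Z)|)\big\},
\]
truncated to the interval $[\min_\cZ\alpha_l,\max_\cZ\alpha_l]$. Since $\kappa$ is subadditive, \eqref{kkl} holds with $c_\gamma=\sqrt p$.

\emph{Case A4.} In the time $\tau$, the target system is the frozen loop plus the term $g(\tau,P,0)/k$. By \eqref{small} and continuous dependence, for large $k$ its solutions through points of $\cZ$ extend backwards for two periods with $P\in\cK_2$. Each such arc contains a complete probing phase.

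Let $\Sigma^k(P)$ be the integral of $\Phi\alpha\,dt$ over a probing phase that the target system begins at $P$. This is the increment of $\vs$ over the phase, and it does not depend on the initial $\vs$. It is smooth in $(P,1/k)$ near $\cK_2\times\{0\}$ and equals $\Sigma(P)$ at $1/k=0$. For large $k$ it is therefore an injective immersion on $\cK_2$. Fix such a $k$, and let the cut-off equal $1$ near all the backward arcs.

Suppose that $Z,\bar Z\in\cZ$ have the same $(\tau,\vs)$ and the same $T_\lambda$ for all $\lambda>\lambda_0$. By uniqueness of the Laplace transform, $\alpha(Z_t)=\alpha(\bar Z_t)$ for $t\le0$. The two arcs then have the same $\vs$ throughout, by \eqref{precomp}. They also have the same $P$ at the start of the probing phase, by injectivity of $\Sigma^k$. Hence $Z=\bar Z$.

Likewise, let a tangent vector at $Z\in\cZ$ have zero $(\tau,\vs)$-components and be annihilated by all $\D T_\lambda$. The variation that it induces in $\alpha(Z_t)$ vanishes for $t\le0$. So does the variation of $\vs$ along the arc. Since $\Sigma^k$ is an immersion, the variation of $P$ vanishes at the start of the probing phase. The vector is thus zero.

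As in Proposition~\ref{prop:steer}, finitely many $\lambda_i$ now make $Z\mapsto(T(Z),\tau,\vs)$ an injective immersion on $\cZ$. Then $\alpha$ is a Lipschitz function of $(T,\tau,\vs)$ on $\cZ$, and we let $\gamma$ be a bounded Lipschitz extension of this function.
\end{proof}

Finally, choose $\varrho\in(0,1]$ and $C>0$ such that, for all $Z\in\cZ$ and all $\eta$,
\begin{equation}\label{satlevel}
E+E^\top\ge2\varrho I,\qquad|E|\,|\gamma(\eta,\tau,\vs)-\alpha(Z)|+\Delta_{\max}\le C .
\end{equation}
We let $\sat$ be the projection onto the ball of radius $2C/\varrho$.

\subsection{The asymptotic regulation result}

\begin{theorem}\label{thm:main}
Suppose that A1--A3 hold. Let $s$, $f$, $q$, $W$, $X$, $\cD$ and $\delta_0$ be arbitrary data as above, and let \eqref{precomp}--\eqref{stab} be the continuous regulator constructed from them. There exist $c,U,\ell^\star>0$ such that the following holds for every $\ell\ge\ell^\star$. Along every admissible closed-loop solution with $x(0)\in X$ and zero initial regulator state, the plant state, the regulator state and the input are bounded by $U$. If the solution is complete, then
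\begin{equation}\label{bound}
\limsup_{t\to\infty}|z(t)|\le\delta_0,\qquad\limsup_{t\to\infty}|y(t)|\le\frac c\ell\,\limsup_{t\to\infty}|\Delta(t)| .
\end{equation}
In particular, when $\Delta=0$, all maximal solutions from $W\times X$ are complete and $e(t)\to0$. If A4 holds, the regulator is locally Lipschitz and this convergence is exponential.
\end{theorem}

The proof is in the Appendix. The second bound in \eqref{bound} is of the same type as the one in \cite{BM}, with no hypothesis on the zero dynamics and no immersion condition. The existence of bounded solutions of \eqref{regeq} is now a conclusion. Exact regulation is claimed only when the mismatch vanishes asymptotically, which is consistent with the impossibility result of \cite{BAM}.

The theorem also gives \emph{practical regulation with bounded effort}: the asymptotic error is $O(1/\ell)$, while $U$ does not depend on $\ell$. This requires no model of the drift or of the exosystem, since one may design for $(s,f,q)=0$ and absorb the true maps into $\Delta$. Moreover, $|u|$ is bounded by construction, whatever the plant. So if $\cD(0)>0$, sufficiently small uniform errors in $(b,\Omega)$ can be absorbed into $\Delta$ as well.

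The model may also be a smooth family $(s,f,q)(\cdot,\theta)$, with $\theta$ in a compact set. Let $\Delta_\theta$ be the mismatch relative to the member $\theta$, and take $\cD$ large enough to bound all of them. Append $\theta$ to $w$, with $\dot\theta=0$. This leaves A1--A3 intact, and the true trajectory is admissible for every constant $\theta$. A single continuous regulator therefore achieves
\[
\limsup_{t\to\infty}|e(t)|\le\frac c\ell\,\inf_\theta\,\limsup_{t\to\infty}|\Delta_\theta(t)| .
\]

\section{Generic Solvability}

Fix the dimensions, the chains $(F,H)$, the exosystem $(s,W)$ and a matrix $L$ of rank $p$. Let $\cP$ be the set of smooth quadruples $(f,q,b,\Omega)$ that satisfy A1 with this $L$ and have \emph{independent inputs}, meaning that $\col(b,\Omega)$ has rank $m$ everywhere. From
\[
\begin{pmatrix}b\\ \Omega\end{pmatrix}\begin{pmatrix}L& N+LR\end{pmatrix}=\begin{pmatrix}bL&B\\ E&0\end{pmatrix}
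\]
we see that the rank condition is equivalent to $\rank B=r$. In particular it requires $r\le n$. We give $\cP$ the Whitney $C^\infty$ topology. A subset is \emph{residual} if it contains a countable intersection of open dense sets, and residual subsets are dense \cite[Ch.~II, \S3]{GG}.

\begin{theorem}\label{thm:generic}
Let $n\ge2$ and $p\le m\le p+n$.
\begin{enumerate}
\item[(a)] If $m\ge p+2$, then A2 and A4 hold on a residual subset of $\cP$, defined by conditions on $(b,\Omega)$ alone. Every plant in this subset admits semiglobal asymptotic regulation by a locally Lipschitz finite-dimensional regulator that measures $y$, with all the properties stated in Theorem~\ref{thm:main}.
\item[(b)] If $m\le p+1$, there is a nonempty open subset of $\cP$ whose plants have the following property. For each $U>0$ there is $\vep>0$ such that every complete solution of \eqref{plant} with $\Delta=0$, $w(0)\in W$ and $\limsup|(x,u)|\le U$ satisfies $\limsup|e|\ge\vep$.
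\end{enumerate}
Hence semiglobal asymptotic regulation, with bounded states and inputs, is solvable on a residual subset of $\cP$ if and only if $m\ge p+2$.
\end{theorem}

\begin{proof}
(a) Let $n_P:=\dim P$. We use the jet and multijet transversality theorems \cite[Ch.~II, Thms.~4.9 and 4.13]{GG} in the following form. Given a submanifold of a jet space, of codimension greater than $n_P$, the maps whose jets avoid it at every point form a residual set. The same is true for pairs of jets at distinct points if the codimension is greater than $2n_P$.

We apply this to the map $(b,\Omega)$, which takes values in the open set of matrices defined by A1 and the rank condition. On this set, $(b,\Omega)\mapsto(bL,B,E,R)$ is a diffeomorphism onto an open set. The derivatives of $B$ and $R$ can therefore be used as independent coordinates in the jet spaces. Note that $B_1(P)\ne0$ everywhere. Put $J:=2n_P$.

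For $i=0,\dots,J$, the bracket ${\rm ad}_{B_1}^iB_2(P)$ equals $\D^iB_2(P)[B_1(P),\dots,B_1(P)]$ plus terms in which $B_2$ is differentiated fewer than $i$ times. By this triangular structure, the map that sends a jet to the $n\times(J+1)$ matrix of these brackets is a submersion. The matrices of rank less than $n$ form a finite union of submanifolds, of codimension at least $J+2-n>n_P$. So A2 holds on a residual set.

Next, let $R_{11}$ be the first entry of $R_1$, and let $o_i:=L_{B_1}^iR_{11}$. Modulo terms with derivatives of $R_{11}$ of lower order,
\[
o_i(P)\equiv\D^iR_{11}(P)[B_1,\dots,B_1],\qquad \D o_i(P)\equiv\D^{i+1}R_{11}(P)[B_1,\dots,B_1,\,\cdot\,].
\]
Since $B_1(P)\ne0$, the right-hand sides can be any number and any covector, respectively. The equations $o_i(P)=o_i(\bar P)$, $i=0,\dots,J$, thus define a submanifold of pairs of jets, of codimension $J+1>2n_P$. Also, the map that sends a jet to the $(J+1)\times n_P$ matrix with rows $\D o_i(P)$ is a submersion, and rank deficiency has codimension at least $J+2-n_P>n_P$. Hence $(o_0,\dots,o_J)$ is an injective immersion for a residual set of $(b,\Omega)$. This gives A4, and so A3. Theorem~\ref{thm:main} now applies.

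(b) Along a solution with $e\equiv0$ we have $y\equiv0$ and $q+\Omega u=0$ almost everywhere. Therefore
\begin{equation}\label{zero}
\dot w=s(w),\qquad\dot z=\bar f(w,z)+B(w,z)v,\qquad\bar f:=f-bLE^{-1}q,
\end{equation}
with all maps evaluated at $y=0$. Here $B$ is a single column if $r=1$, and it is absent if $r=0$.

Let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors of $\R^n$, and let $\epsilon>0$. Consider the plants in $\cP$ for which $|\bar f-\mathbf e_1|<\epsilon$ at all $(w,z)$. If $r=1$, require also that $\mathbf e_2^\top B>0$ and that $\tilde B:=B/(\mathbf e_2^\top B)$ satisfy
\[
|\tilde B-\mathbf e_2|<\epsilon,\qquad|\D\tilde B(w,z)|<\frac{\epsilon}{1+z_2^2}.
\]
These conditions are open in the Whitney topology. They are met by the constant plant with $f=\mathbf e_1$, $q=0$, $\Omega L=I$, $bL=0$ and, if $r=1$, $\Omega N=0$ and $bN=\mathbf e_2$.

We construct a function $V(w,z)$ that increases along \eqref{zero} for every $v$. If $r=0$, let $V:=z_1$. If $r=1$, let $\Theta_t$ be the flow of $(0,\tilde B)$ on the $(w,z)$-space. It is complete, and it increases $z_2$ at unit speed. The integral of $|\D\tilde B|$ along any orbit is thus at most $\pi\epsilon$, and so $|\D\Theta_t-I|\le{\rm e}^{\pi\epsilon}-1$ for all $t$. Let $V(w,z)$ be the $z_1$-component of $\Theta_{-z_2}(w,z)$. Then $V$ is smooth and constant along the orbits of $B$, and
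\[
|\D V-\D z_1|\le{\rm e}^{\pi\epsilon}-1+\epsilon .
\]
Since $s$ is bounded on $W$, for small $\epsilon$ we have in both cases $\dot V\ge1/2$ along \eqref{zero}. So \eqref{zero} has no bounded complete solution with $w(0)\in W$.

Suppose now that the claim fails for one of these plants and some $U$. After shifting time, we obtain a sequence of solutions on $[0,\infty)$ with $|(x,u)|\le U+1$ and $\sup|e|\to0$. Along a subsequence, $(w,x)$ converges locally uniformly and $u$ converges weak-$*$ in $L^\infty$. The system is affine in $u$, so the limit is a solution. It is bounded and has $e\equiv0$, which is a contradiction.
\end{proof}

Part (b) applies to every control law, including those with full knowledge of $(w,x)$. It excludes practical regulation with bounded effort as well as asymptotic regulation. For $m\ge p+2$, by contrast, the discussion after Theorem~\ref{thm:main} shows that practical regulation with bounded effort from a given $X$ is achievable on an open and dense subset of $\cP$.

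\section{Example: A Plant Without Equilibria}

Consider, for any smooth $q$ and any exosystem as above, the plant
\[
\dot z_1=u_2,\qquad\dot z_2=u_3,\qquad\dot z_3=1+z_3^2+z_1u_3,\qquad\dot e=q(w,z,e)+u_1-z_3u_2-z_2u_3,
\]
in which only $e$ is measured. Here $\Omega=(1,\,-z_3,\,-z_2)$, so the matrices $L$ that satisfy A1 are the positive multiples of $\col(1,0,0)$. A regulator that keeps $u$ in the range of such an $L$, as in \cite{BM}, has $u_2=u_3=0$. Then $z_3$ escapes in finite time from every initial state.

Furthermore, the plant has no equilibrium for any constant $w$ and $u$. If $W$ contains an equilibrium of the exosystem, the regulator equations thus have no solution in which $(x^\star,u^\star)$ is a function of $w$.

Now take $a=u_1$ and $v=(u_2,u_3)$. Then
\[
B_1=\partial_{z_1},\qquad B_2=\partial_{z_2}+z_1\partial_{z_3},\qquad[B_1,B_2]=\partial_{z_3},
\]
so A2 holds. The family $\cO$ contains $R_1=z_3$, $R_2=z_2$ and $L_{B_2}R_1=z_1$, so A3 holds. By Theorem~\ref{thm:main}, for each compact set of initial states there is a continuous error feedback that makes $e$ vanish with bounded inputs and brings $z$ into any prescribed ball around the origin.

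In steady state the pair $(z_1,z_2)$ keeps moving, and the area $\int z_1\,dz_2$ that it sweeps offsets the drift of $z_3$. This motion comes from the regulator's clock and persists even when $w$ is constant. The non-equilibrium setting of \cite{BI03,BM} is therefore indispensable here.

\section{Conclusions}

For sign-definite normal forms with independent inputs and at least two internal states, two spare inputs are necessary and sufficient for generic semiglobal asymptotic regulation from measurements of the error and its derivatives. The hypotheses on the zero dynamics and on the steady state are replaced by conditions on the input vector fields alone.

The result has clear limits. It needs a model of $(b,\Omega)$ and a prescribed initial regulator state. The inputs oscillate permanently and may be large, and we give no estimate of $k$ or of the order of the regulator. Genericity also says nothing about special subclasses: A3 fails when $\Omega$ is constant, and A2 fails when the $B_i$ commute and $r<n$. For such plants the drift must take part in observing and steering the internal state, and a different argument is needed.

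\appendices
\section{Proof of Theorem \ref{thm:main}}

Consider an admissible solution. Its initial point $Z(0)$ lies in the interior of $\cZ$. Let $[0,t^*)$ be the largest interval on which the solution is defined and $Z$ stays in that interior. Since $\gamma$, $\sat$ and $\Psi$ are bounded, so are $a$ and $u$. Consequently $\dot Z$ is bounded on $[0,t^*)$. These bounds, and all constants implied below, may depend on $k$ but not on $\ell\ge1$ or on the solution.

\emph{Step 1: the saturation is active only briefly.} By \eqref{im}, \eqref{stab} and \eqref{sigma},
\[
\dot{\ts}=-\ts+E\sat(\hat a)+\big(\hat a-\sat(\hat a)\big)+E(\gamma-\alpha)+\Delta_\zeta .
\]
The vectors $\sat(\hat a)$ and $\hat a-\sat(\hat a)$ are nonnegative multiples of $-\ts$, and their norms add up to $\ell\kappa(|\ts|)$. With \eqref{satlevel} we obtain, almost everywhere on $[0,t^*)$,
\begin{equation}\label{dsig}
\frac{d}{dt}|\ts|\le-\varrho\ell\kappa(|\ts|)+|E|\,|\gamma-\alpha|+|\Delta|\le-\varrho\ell\kappa(|\ts|)+C .
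\end{equation}
When $\ell\kappa(|\ts|)\ge2C/\varrho$, the right-hand side is at most $-\varrho\ell|\ts|/4-C/2$, because $\kappa(h)\ge h$. Since $|\ts(0)|\le\sigma_0$, the set $\{\ell\kappa(|\ts|)\le2C/\varrho\}$ is entered no later than
\[
t_\ell:=\frac4{\varrho\ell}\log\Big(1+\frac{\varrho\ell\sigma_0}{2C}\Big),
\]
and it is not left afterwards. Note that $t_\ell\to0$ as $\ell\to\infty$. For $t_\ell\le t<t^*$ we thus have
\begin{equation}\label{after}
\sat(\hat a)=\hat a,\qquad\dot\xi=-\xi,\qquad|\ts|\le\frac{2C}{\varrho\ell},\qquad\dot\sigma+\sigma=\dot{\ts}+\ts .
\end{equation}

\emph{Step 2: boundedness.} Before $t_\ell$ we have $|\sigma|\le\sigma_0+O(t_\ell)$. After $t_\ell$, \eqref{after} gives
\[
|\sigma(t)|\le|\xi(t_\ell)|+|\ts(t)|\le\sigma_0+O(t_\ell)+\frac{4C}{\varrho\ell}.
\]
For large $\ell$, therefore, $|\sigma|\le\sigma_0+1$ on $[0,t^*)$. By the choice of $\rho$, $|y|\le\rho$ there.

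Take any subinterval of $[0,t^*)$ of length at most $1/k$, and integrate the last two terms of \eqref{split} over it. By \eqref{kchoice}, the term $g$ contributes at most $\vep_1/2$. The term $M(\dot\sigma+\sigma)$ contributes $O(t_\ell)$ before $t_\ell$. On the part $[t_1,t_2]$ after $t_\ell$, it contributes
\[
\int_{t_1}^{t_2}M(\dot{\ts}+\ts)\,dt=\big[M\ts\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}(M-\dot M)\ts\,dt=O(1/\ell).
\]
For large $\ell$ the total is at most $\vep_1$. Proposition~\ref{prop:robust}, applied in the time $\tau=kt$, then gives $|z|\le\rho+2/3$ and $|\vs|\le\bar S$ on $[0,t^*)$.

So $Z$ stays a fixed distance from the boundary of $\cZ$, and $[0,t^*)$ is the whole domain of the solution. The state $\eta$ is bounded because $A$ is Hurwitz and $a$ is bounded. The state $\xi=\sigma-\ts$ is bounded because $|\ts|\le\max\{\sigma_0,2C/\varrho\}$. This gives $U$. For complete solutions, Proposition~\ref{prop:robust} also gives the first bound in \eqref{bound}. When $\Delta=0$, the closed loop is an autonomous equation with continuous right-hand side, so its bounded maximal solutions are complete.

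\emph{Step 3: the error bound.} Let the solution be complete and let $t\ge t_\ell$. By \eqref{sigma}, \eqref{split} and \eqref{after},
\[
a=\alpha(Z)+E^{-1}(\dot{\ts}+\ts-\Delta_\zeta),\qquad\dot Z=f^\star(Z)+M(\dot{\ts}+\ts)+O(|\Delta|),
\]
where $M$ has been extended by a zero row for the clock. Define
\[
Q(Z):=GE^{-1}-\D T(Z)M,\qquad\tilde\eta:=\eta-T(Z)-Q(Z)\ts .
\]
The map $Q$ is $C^1$, so $\dot Q$ is bounded along the solution. When we differentiate $\tilde\eta$ and use \eqref{kkl}, the terms in $\dot{\ts}$ cancel, and
\[
\dot{\tilde\eta}=A\tilde\eta+(AQ+Q-\dot Q)\ts+O(|\Delta|).
\]
Concavity gives $\kappa(\lambda h)\le\lambda\kappa(h)$ for $\lambda\ge1$. From $A\le-I$, \eqref{kkl} and \eqref{dsig} we then obtain constants $c_1,c_2>0$ such that, almost everywhere,
\begin{equation}\label{pair}
\begin{aligned}
\frac d{dt}|\tilde\eta|&\le-|\tilde\eta|+c_1\big(|\ts|+|\Delta|\big),\\
\frac d{dt}|\ts|&\le-\varrho\ell\kappa(|\ts|)+c_2\kappa\big(|\tilde\eta|+|\ts|\big)+|\Delta| .
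\end{aligned}
\end{equation}

Let $\bar\sigma:=\limsup|\ts|$ and $\bar\Delta:=\limsup|\Delta|$, which are finite. The first inequality gives $\limsup|\tilde\eta|\le c_1(\bar\sigma+\bar\Delta)$. The second then gives
\[
\varrho\ell\kappa(\bar\sigma)\le c_2\kappa\big((c_1+1)\bar\sigma+c_1\bar\Delta\big)+\bar\Delta\le c_3\big(\kappa(\bar\sigma)+\kappa(\bar\Delta)\big),
\]
with $c_3:=c_2(c_1+1)+1$. Take $\ell\ge2c_3/\varrho$ and put $\epsilon_\ell:=2c_3/(\varrho\ell)\le1$. It follows that
\[
\kappa(\bar\sigma)\le\epsilon_\ell\,\kappa(\bar\Delta)\le\kappa(\epsilon_\ell\bar\Delta),
\]
where the last step uses concavity again. Hence $\bar\sigma\le\epsilon_\ell\bar\Delta$. Since $\xi\to0$, we have $\limsup|\sigma|=\bar\sigma$. The stable linear system \eqref{chi} and the identity $\zeta=\sigma+K\chi$ now give the second bound in \eqref{bound}.

Finally, let A4 hold and $\Delta=0$, so that $\kappa(h)=h$. If $\varrho\ell\ge2c_1c_2+c_2+1/2$, then \eqref{pair} shows that $V:=2c_2|\tilde\eta|+|\ts|$ satisfies $\dot V\le-V/2$ for $t\ge t_\ell$. Thus $\ts$ and $\xi$ vanish exponentially, and so does $y$. \hfill$\square$

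\end{document}
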